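\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\RHtwo}{\mathcal{RH}_2}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Jc}{J_{\mathrm{cen}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title{$\Htwo$-Optimal Linear Time-Invariant Control\\
with Nested Information and Arbitrary Plant Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
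We study $\Htwo$ output-feedback control by $N$ players, where Player~$i$ sees
the measurements of Players $1,\dots,i$. State-space solutions are known when
the plant is block-triangular like the controller, which makes the problem
convex. We remove this assumption, so that players may signal to each other
through the plant. Consider a continuous-time plant with $n$ states that meets
the standard $\Htwo$ regularity assumptions and can be stabilized with this
information pattern. We prove that the cost attains its minimum over linear
time-invariant controllers of all finite orders. Every minimizer has McMillan
degree at most $Nn$ and is a cascade of $N$ observers. The minimizers are
exactly the controllers given by the least-cost solutions of a system of coupled
algebraic Riccati equations. For two players and positive definite weights, the
minimizer is unique for almost every plant, and we solve an example in which
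there are exactly two. The equations can be solved by a finite algorithm, but we
do not give an efficient one.
\end{abstract}

\section{Introduction}

The controllers of a networked system often form a hierarchy. A local unit works
with its own sensors, while a supervisor reads those sensors together with
others. This hierarchy is set by the communication hardware, and the physical
coupling need not respect it. With two players, the controller $\cK$ and the
plant's map $\mathcal G$ from inputs to measurements then have the form
\[
\cK=\bmat{\cK_{11}&0\\ \cK_{21}&\cK_{22}},\qquad
\mathcal G=\bmat{\mathcal G_{11}&\mathcal G_{12}\\ \mathcal G_{21}&\mathcal G_{22}} .
\]
Lessard and Lall~\cite[Theorem~6]{LL} found the $\Htwo$-optimal controller when
$\mathcal G_{12}=0$. Their proof starts from a convex reformulation that depends
on this assumption. When $\mathcal G_{12}\ne0$, Player~2 can use its input to
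tell Player~1 what it has measured. The reformulation is then unavailable, and
one might expect ever more elaborate signaling schemes to keep lowering the
cost.

We show that this does not happen among linear time-invariant (LTI) controllers.
Here is the two-player case of Theorem~\ref{thm:main}, written for uncorrelated
noises and a cost without cross term. Let
\[
\dot x=Ax+Bu+w,\qquad y=Cx+v,
\]
where $w,v$ are white with intensities $W,V$, and let the cost be the
steady-state mean of $x^\tp Qx+u^\tp Ru$. The matrices $A,B,C$ may be full.
Assume the usual regularity conditions, and that some triangular controller
stabilizes the plant. Then an optimal finite-dimensional LTI controller exists,
and every such controller has the form
\begin{equation}\label{eq:two}
\begin{aligned}
\dot\zeta&=A\zeta+BK\zeta-\hat L(y-C\zeta),\\
\dot\xi&=A\xi+Bu-L(y-C\xi),\qquad u=K\zeta+\hat K(\xi-\zeta).
\end{aligned}
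\end{equation}
Here $K,L$ are the centralized gains, with Riccati solutions $X,Y$. The gain
$\hat K$ drives only $u_2$, and $\hat L$ reads only $y_1$. They are computed
from matrices $\hat X\ge X$ and $\hat Y\ge Y$ that satisfy
\begin{equation}\label{eq:twoare}
\begin{aligned}
A^\tp\hat X+\hat XA+Q-\hat K^\tp R\hat K
 +(\hat X-X)\hat LC+C^\tp\hat L^\tp(\hat X-X)&=0,\\
A\hat Y+\hat YA^\tp+W-\hat LV\hat L^\tp
 +B\hat K(\hat Y-Y)+(\hat Y-Y)\hat K^\tp B^\tp&=0 .
\end{aligned}
\end{equation}

The architecture~\eqref{eq:two} is that of~\cite{LL}. Our contribution is to
prove that it remains optimal without any sparsity assumption on the plant, and
that the same is true of its $N$-player version. This turns a nonconvex problem
over controllers of unbounded order into a polynomial system whose size depends
only on $N$ and the plant order. To our knowledge, neither the attainment of the
optimum nor a bound on the optimal order was known in this generality.

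Two features of the triangular case are lost, and we show by example that they
must be. The optimal controller need not be unique, although for two players and
positive definite weights it is unique for almost every plant. Also,
\eqref{eq:twoare} can have suboptimal solutions, so solutions have to be
compared by cost. We claim nothing about nonlinear or time-varying controllers.

Section~\ref{sec:prelim} fixes notation and states the problem, and
Section~\ref{sec:stab} treats stabilizability. The main result is in
Section~\ref{sec:main}. Section~\ref{sec:struct} discusses the controller, gives
examples, and proves the same order bound for strict $\mathcal H_\infty$
specifications. The main result is proved in Section~\ref{sec:proofs}, and
Section~\ref{sec:summary} concludes.

\subsection{Prior work}

When signaling is possible, nonlinear policies can outperform linear
ones~\cite{Wit}. Even the best linear policy can require unbounded memory, as in
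the fully decentralized example of Whittle and Rudge~\cite{WR}. Explicit
solutions have therefore been sought mainly under partial nestedness~\cite{HC}
or quadratic invariance~\cite{RL}. For a triangular controller, quadratic
invariance means that $\mathcal G$ is triangular too.

Within that class, Tanaka and Parrilo~\cite{TP} extended~\cite{LL} to $N$
players, assuming that a certain linear system is nonsingular. Up to notation,
the $N$-player architecture, the coupled Riccati equations and the cost formula
used below are theirs. They solve the equations one block at a time, which
requires a triangular plant. Scherer~\cite{Sch} solved the $\mathcal H_\infty$
problem for triangular plants with controllers of order $Nn$. Other results
cover finite horizons~\cite{LN}, state feedback over posets~\cite{SP}, and
output feedback over multitrees~\cite{NL}. All of these assume that the dynamics
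follow the information graph.

Outside that class, Mahajan and Nayyar~\cite{MN} found sufficient statistics for
linear strategies in finite-horizon problems with partial history sharing. Their
statistic estimates the plant state together with the local memories of the
controllers. Liang, Qi, Zhang and Xie~\cite{LQZX} derived coupled forward and
backward Riccati recursions for two discrete-time controllers with asymmetric
information. Their infinite-horizon result assumes that certain iterations
converge. For centralized controllers of a prescribed order, Hyland and
Bernstein~\cite{HB} gave necessary conditions in the form of coupled Riccati and
Lyapunov equations.

Our proofs borrow three ideas. We test optimality by appending a stable mode to
the controller, as is done for centralized LQG control in~\cite{ZSFL}; see
also~\cite{ZT} on local minima in that setting. We attach to one closed loop a
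chain of matrices indexed by the players, as Scherer does with Schur complements
of a Lyapunov matrix. Finally, the uniqueness proof uses the oblique projection
of~\cite{HB}.

\section{Preliminaries}\label{sec:prelim}

We use the spaces $\Htwo$, $\Htwo^\perp$ and the adjoint
$\cT^*(s)=\cT(-s)^\tp$ as in~\cite{ZDG}. The set $\RHtwo$ consists of the real
rational transfer matrices that are stable and strictly proper. Inequalities
between symmetric matrices refer to the semidefinite order.

Suppose $(A,B)$ is stabilizable and $D^\tp D>0$, and consider the algebraic
Riccati equation (ARE)
\begin{equation}\label{eq:are}
A^\tp X+XA+C^\tp C=K^\tp D^\tp DK,\qquad
K=-(D^\tp D)^{-1}(B^\tp X+D^\tp C).
\end{equation}
If $\left[\begin{smallmatrix}A-\mathrm j\omega I&B\\ C&D\end{smallmatrix}\right]$
has full column rank for all real $\omega$, then \eqref{eq:are} has a unique
symmetric solution for which $A+BK$ is Hurwitz, called the stabilizing
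solution~\cite[Chapter~13]{ZDG}. We also need the following standard fact, in
which the rank condition may fail.

\begin{lem}\label{lem:lq}
Suppose $(A,B)$ is stabilizable and $D^\tp D>0$. The infimum of
$\int_0^\infty|Cx+Dv|^2\,dt$ over all square-integrable $(x,v)$ with
$\dot x=Ax+Bv$ and $x(0)=x_0$ equals $x_0^\tp Xx_0$, where $X\ge0$
solves~\eqref{eq:are}. If the rank condition holds, $X$ is the stabilizing
solution.
\end{lem}

\begin{proof}
Under the rank condition, completing the square with the stabilizing solution
writes the integral as $x_0^\tp Xx_0+\int_0^\infty|D(v-Kx)|^2dt$, and $v=Kx$ is
allowed. In general, add $\epsilon|x|^2$ to the integrand, which enforces the
rank condition. The resulting $X_\epsilon$ decrease to a limit $X\ge0$ as
$\epsilon\downarrow0$, and $X$ solves~\eqref{eq:are} by continuity. The infima
over $\epsilon$ and over $(x,v)$ commute, which gives the claim.
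\end{proof}

\subsection{Block-triangular matrices}

Fix $N\ge2$. For a vector with $N$ blocks, $E_i$ denotes the columns of the
identity that belong to blocks $1,\dots,i$, and $F_i$ denotes those that belong
to blocks $i,\dots,N$. Block sizes depend on the vector in question. The
matrices $E_0$ and $F_{N+1}$ are empty. \emph{Triangular} always means
block-lower-triangular, and a realization is triangular if all its matrices are.
Blocks of the state may be empty. The next lemma is the $N$-block form
of~\cite[Lemma~1]{LL}.

\begin{lem}\label{lem:real}
Every proper rational triangular $\cK$ has a triangular minimal realization.
\end{lem}

\begin{proof}
In a minimal realization, let $\mathcal S_j$ be the subspace controllable from
input blocks $j,\dots,N$. These subspaces are invariant and decrease with $j$,
and $\mathcal S_1$ is the whole state space. Since $\cK$ is triangular, output
blocks $1,\dots,j-1$ vanish on $\mathcal S_j$. Choose coordinates in which
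$\mathcal S_j=\ran F_j$ for all $j$.
\end{proof}

\subsection{Problem statement}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+B_ww+Bu,\qquad z=C_zx+D_zu,\qquad y=Cx+D_ww,
\end{equation}
where $x\in\R^n$, $u=(u_1,\dots,u_N)$ and $y=(y_1,\dots,y_N)$. The state $x$ is
not partitioned. A controller $\dot\eta=A_c\eta+B_cy$, $u=C_c\eta$ gives the
closed-loop matrix
\[
\bar A=\bmat{A&BC_c\\ B_cC&A_c}.
\]
A real rational $\cK$ is \emph{admissible} if it is triangular and strictly
proper and has a realization for which $\bar A$ is Hurwitz. Its minimal
realizations then have this property too. Let $\cT$ be the closed-loop map from
$w$ to $z$. We study the problem
\begin{equation}\label{eq:problem}
\text{minimize}\quad J(\cK):=\|\cT\|_2^2
\qquad\text{subject to}\quad \cK\text{ admissible}.
\end{equation}
The order of $\cK$ is not restricted. Below, $D_z$ is injective and $D_w$ is
surjective, so a proper controller with $\cK(\infty)\ne0$ would have infinite
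cost.

\begin{defn}\label{def:stat}
Consider a family of strictly proper triangular realizations, of any fixed state
dimension, whose matrices are affine in a real parameter $t$. Suppose that at
$t=0$ it realizes $\cK$ and $\bar A$ is Hurwitz. An admissible $\cK$ is
\emph{stationary} if $dJ/dt=0$ at $t=0$ for every such family.
\end{defn}

The members of such a family are admissible for small $|t|$, so every optimal
controller is stationary.

\section{Stabilization by triangular controllers}\label{sec:stab}

Whether \eqref{eq:problem} is feasible is settled by the classical theory of
fixed modes. We record the resulting test.

\begin{lem}\label{lem:stab}
An admissible controller exists if and only if
\begin{equation}\label{eq:fixed}
\rank\bmat{A-\lambda I&BF_{i+1}\\ E_i^\tp C&0}\ge n
\qquad\text{for }i=0,\dots,N\text{ and }\operatorname{Re}\lambda\ge0 .
\end{equation}
\end{lem}

\begin{proof}
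Take a triangular minimal realization of an admissible controller, with $n_c$
states, and put
\begin{equation}\label{eq:ports}
\bar B_i=\diag(BF_i,\,F_i),\qquad \bar C_i=\diag(E_i^\tp C,\,E_i^\tp).
\end{equation}
For $\operatorname{Re}\lambda\ge0$, the matrix
$\left[\begin{smallmatrix}\bar A-\lambda I&\bar B_{i+1}\\ \bar C_i&0\end{smallmatrix}\right]$
has rank at least $n+n_c$. Triangularity gives
$\bar A=\diag(A,0)+\bar B_{i+1}Z_1+Z_2\bar C_i$ for some $Z_1,Z_2$. Row and
column operations therefore turn this matrix into the direct sum of the one
in~\eqref{eq:fixed} and
$\left[\begin{smallmatrix}-\lambda I&F_{i+1}\\ E_i^\tp&0\end{smallmatrix}\right]$.
The latter has rank $n_c$, so \eqref{eq:fixed} holds.

For the converse we use the following result of~\cite{WD,AC}. A strictly proper
plant with several input-output channels can be stabilized by proper
controllers, one per channel, if
\[
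\rank\bmat{A-\lambda I&B^{\mathcal I}\\ C^{\mathcal I^c}&0}\ge n
\]
for every $\operatorname{Re}\lambda\ge0$ and every set $\mathcal I$ of channels.
Here $B^{\mathcal I}$ collects the inputs of the channels in $\mathcal I$, and
$C^{\mathcal I^c}$ collects the outputs of the others. Let channel $j$ be
$(BF_j,E_j^\tp C)$. The displayed matrix contains the one in~\eqref{eq:fixed},
with $i=\min\mathcal I-1$, or with $i=N$ if $\mathcal I$ is empty. So there is a
stabilizing controller $\sum_jF_j\cK^{(j)}E_j^\tp$, and it is triangular.
Multiplying it by $1/(\epsilon s+1)$ makes it strictly proper. For small
$\epsilon>0$ this preserves stability, because $C(sI-A)^{-1}B$ is strictly
proper.
\end{proof}

The cases $i=0$ and $i=N$ of \eqref{eq:fixed} say that $(A,B)$ is stabilizable
and $(C,A)$ is detectable.

\section{Main result}\label{sec:main}

Following~\cite{LL}, write the cost and noise weights as
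\begin{equation}\label{eq:weights}
\bmat{Q&S\\ S^\tp&R}=\bmat{C_z&D_z}^\tp\bmat{C_z&D_z},\qquad
\bmat{W&U^\tp\\ U&V}=\bmat{B_w\\ D_w}\bmat{B_w\\ D_w}^\tp .
\end{equation}
We make five assumptions. The first four are the regularity conditions of
centralized $\Htwo$ control, and the fifth is necessary by
Lemma~\ref{lem:stab}.
\begin{enumerate}[{A}1)]
\item $R>0$.
\item $\left[\begin{smallmatrix}A-\mathrm j\omega I&B\\ C_z&D_z\end{smallmatrix}\right]$
has full column rank for all $\omega\in\R$.
\item $V>0$.
\item $\left[\begin{smallmatrix}A-\mathrm j\omega I&B_w\\ C&D_w\end{smallmatrix}\right]$
has full row rank for all $\omega\in\R$.
\item Condition \eqref{eq:fixed} holds.
\end{enumerate}
Let $X$ and $Y$ be the stabilizing solutions of \eqref{eq:are} for
$(A,B,C_z,D_z)$ and $(A^\tp,C^\tp,B_w^\tp,D_w^\tp)$, with gains $K$ and $L^\tp$.
The optimal centralized cost is $\Jc=\tr(QY)+\tr(XLVL^\tp)$. Define
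\[
R_i^+=F_i(F_i^\tp RF_i)^{-1}F_i^\tp,\qquad
V_i^+=E_i(E_i^\tp VE_i)^{-1}E_i^\tp,\qquad V_0^+=0 .
\]

The unknowns are symmetric $n\times n$ matrices $X_2,\dots,X_N$ and
$Y_1,\dots,Y_{N-1}$. Set $X_1=X$, $Y_N=Y$ and
\begin{equation}\label{eq:gains}
K_i=-R_i^+(B^\tp X_i+S^\tp),\qquad L_i=-(Y_iC^\tp+U^\tp)V_i^+ ,
\end{equation}
so that $K_1=K$ and $L_N=L$. Also write
\begin{equation}\label{eq:incr}
P_i=X_{i+1}-X_i,\qquad \Sigma_i=Y_i-Y_{i+1},\qquad A_i=A+BK_{i+1}+L_iC .
\end{equation}
A \emph{solution} is a choice of the unknowns such that, for $i=1,\dots,N-1$,
\begin{align}
A_i^\tp P_i+P_iA_i+(K_{i+1}-K_i)^\tp R(K_{i+1}-K_i)&=0,& P_i&\ge0,
\label{eq:X}\\
A_i\Sigma_i+\Sigma_iA_i^\tp+(L_{i+1}-L_i)V(L_{i+1}-L_i)^\tp&=0,& \Sigma_i&\ge0 .
\label{eq:Y}
\end{align}
To a solution we associate the number
\begin{equation}\label{eq:Delta}
\Delta=\sum_{i=1}^{N-1}\tr\bigl(\Sigma_i(K_{i+1}-K)^\tp R(K_{i+1}-K)\bigr)
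\end{equation}
and the following controller, where $i=1,\dots,N$, $\zeta_0=0$ and $\hat u_0=0$:
\begin{equation}\label{eq:ctrl}
\dot\zeta_i=A\zeta_i+B\hat u_i-L_i(y-C\zeta_i),\qquad
\hat u_i=\hat u_{i-1}+K_i(\zeta_i-\zeta_{i-1}),\qquad u=\hat u_N .
\end{equation}

\begin{thm}\label{thm:main}
Suppose the plant \eqref{eq:plant} satisfies A1--A5. No sparsity is assumed of
$A$, $B$ or $C$.
\begin{enumerate}[(i)]
\item Problem \eqref{eq:problem} has an optimal controller.
\item For every solution of \eqref{eq:X}--\eqref{eq:Y}, the transfer function of
\eqref{eq:ctrl} is admissible and has cost at most $\Jc+\Delta$.
\item Every stationary controller $\cK$ is the transfer function of
\eqref{eq:ctrl} for some solution with $J(\cK)=\Jc+\Delta$. In particular, its
McMillan degree is at most $Nn$.
\item Solutions exist, and the optimal cost is $\Jc+\min\Delta$, with the
minimum taken over all solutions. The optimal controllers are exactly those
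given by the solutions that attain this minimum.
\item Let $N=2$, and fix $n$ and the block sizes of $u$ and $y$. Regard $A,B,C$
and the two matrices in \eqref{eq:weights} as parameters. Among the parameter
values for which those two matrices are positive definite and A5 holds, the
values with more than one optimal controller form a Lebesgue null set.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:proofs}. The theorem does not require the $A_i$
to be Hurwitz. If one of them is not, then \eqref{eq:ctrl} should be reduced to
a minimal realization before it is implemented. For $N=2$ we write
\[
\hat X=X_2,\quad \hat Y=Y_1,\quad \hat K=K_2,\quad \hat L=L_1,\quad
\hat A=A_1,\quad P=P_1,\quad \Sigma=\Sigma_1,
\]
and \eqref{eq:ctrl} becomes~\eqref{eq:two}.

\section{Structure of the optimal controllers}\label{sec:struct}

The first two subsections develop identities that the proof of
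Theorem~\ref{thm:main} will use. The others treat the cost, the controller order
and two special cases. Assumptions A1--A5 are in force unless we say otherwise.

\subsection{Duality}\label{ssec:dual}

Transpose the plant and the controller, and reverse the order of the players.
The result is another instance of \eqref{eq:problem} satisfying A1--A5, with
data $(A^\tp,C^\tp,B^\tp)$ in place of $(A,B,C)$ and with the two matrices in
\eqref{eq:weights} exchanged. Admissibility, cost and stationarity are
preserved. Up to the ordering of blocks,
\[
X_i\leftrightarrow Y_{N+1-i},\qquad K_i\leftrightarrow L_{N+1-i}^\tp,\qquad
P_i\leftrightarrow\Sigma_{N-i},\qquad A_i\leftrightarrow A_{N-i}^\tp ,
\]
so \eqref{eq:X} and \eqref{eq:Y} are exchanged.

\subsection{Gramian equations}

Suppose a matrix $Z$ reads only $y_1,\dots,y_j$, that is, $Z=ZE_jE_j^\tp$. Then
$ZVV_l^+=Z$ for $l\ge j$, and so $ZVL_l^\tp=-Z(CY_l+U)$ by \eqref{eq:gains}.
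Subtracting the case $l=j$ from the case $l=j+1$ gives
\begin{equation}\label{eq:innov}
ZV(L_{j+1}-L_j)^\tp=ZC\Sigma_j .
\end{equation}
Taking $j=i$ and $Z=L_i$ shows that the left side of the equation in
\eqref{eq:Y} equals
\begin{equation}\label{eq:Yalt}
(A+BK_{i+1})\Sigma_i+\Sigma_i(A+BK_{i+1})^\tp+L_{i+1}VL_{i+1}^\tp-L_iVL_i^\tp .
\end{equation}
This holds for an arbitrary matrix $K_{i+1}$. Dually, the left side in
\eqref{eq:X} equals
\begin{equation}\label{eq:Xalt}
(A+L_iC)^\tp P_i+P_i(A+L_iC)+K_i^\tp RK_i-K_{i+1}^\tp RK_{i+1}.
\end{equation}
For $N=2$, adding the centralized AREs to these expressions
gives~\eqref{eq:twoare}.

It is useful to relax the notion of a solution. A \emph{candidate} consists of
symmetric $Y_1,\dots,Y_{N-1}$ and any gains $K_2,\dots,K_N$ with
$K_i=F_iF_i^\tp K_i$ for which \eqref{eq:Y} holds. As before, $K_1=K$, $Y_N=Y$,
and the $L_i$ are given by \eqref{eq:gains}. Every solution gives a candidate,
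and \eqref{eq:Delta} and \eqref{eq:ctrl} make sense for candidates.

\begin{lem}\label{lem:gram}
For every candidate, the controller \eqref{eq:ctrl} can be written as
\begin{equation}\label{eq:youla}
\dot\zeta_N=A\zeta_N+Bu-L\nu,\qquad \nu=y-C\zeta_N,\qquad u=K\zeta_N+\cQ\nu ,
\end{equation}
where $\cQ\in\RHtwo$ and $\|D_z\cQ D_w\|_2^2\le\Delta$.
\end{lem}

\begin{proof}
Let $e_i=\zeta_{i+1}-\zeta_i$ and $\Lambda_i=L_{i+1}-L_i$ for $1\le i\le N-1$.
From \eqref{eq:ctrl},
\begin{equation}\label{eq:Qreal}
\dot e_i=A_ie_i-\Lambda_i\Bigl(\nu+C\sum_{j>i}e_j\Bigr),\qquad
u-K\zeta_N=\sum_i(K_{i+1}-K)e_i .
\end{equation}
These equations define a realization $(A_Q,B_Q,C_Q)$ of $\cQ$. We claim that
$\Sigma_Q=\diag(\Sigma_1,\dots,\Sigma_{N-1})$ satisfies
\[
A_Q\Sigma_Q+\Sigma_QA_Q^\tp+B_QVB_Q^\tp=0 .
\]
The diagonal blocks vanish by \eqref{eq:Y}. For $i<j$, block $(i,j)$ is
$-\Lambda_iC\Sigma_j+\Lambda_iV\Lambda_j^\tp$, which vanishes by
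\eqref{eq:innov} with $Z=\Lambda_i$. Since $\Sigma_Q\ge0$, it follows that for
all $T>0$,
\[
\int_0^Te^{A_Qt}B_QVB_Q^\tp e^{A_Q^\tp t}\,dt
=\Sigma_Q-e^{A_QT}\Sigma_Qe^{A_Q^\tp T}\le\Sigma_Q .
\]
As $V>0$, the impulse response of $\cQ$ is square-integrable. Hence
$\cQ\in\RHtwo$, and
$\|D_z\cQ D_w\|_2^2\le\tr(C_Q^\tp RC_Q\Sigma_Q)=\Delta$.
\end{proof}

If the $A_i$ are Hurwitz, then $\Sigma_Q$ is the Gramian of \eqref{eq:Qreal}.
The differences $\zeta_{i+1}-\zeta_i$ between the estimates of consecutive
players are then uncorrelated in steady state, with covariances $\Sigma_i$.

\subsection{Optimal cost}

The minimum in Theorem~\ref{thm:main}(iv) is taken over a finite list of
numbers.

\begin{thm}\label{thm:cost}
Under A1--A5, $\Delta$ takes finitely many values on the set of solutions. If
the matrices in \eqref{eq:plant} have rational entries, then the optimal cost is
an algebraic number, and a finite algorithm computes it and an optimal
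controller exactly.
\end{thm}

\begin{proof}
Let $\rho_i=A^\tp X_i+X_iA+Q-K_i^\tp RK_i$, so that $\rho_1=0$. Consider the
following polynomial in the unknowns:
\[
\mathcal L=\sum_{i=1}^{N-1}\tr\Bigl(\rho_{i+1}\Sigma_i
+(X_{i+1}-X)(L_{i+1}VL_{i+1}^\tp-L_iVL_i^\tp)\Bigr).
\]
By \eqref{eq:gains},
\[
d\rho_i=(A+BK_i)^\tp dX_i+dX_i\,(A+BK_i),\qquad
d(L_iVL_i^\tp)=-L_iC\,dY_i-dY_i\,C^\tp L_i^\tp .
\]
So the gradient of $\mathcal L$ with respect to $X_{i+1}$ is \eqref{eq:Yalt},
and its gradient with respect to $Y_i$ is \eqref{eq:Xalt}. Every solution is
therefore a critical point. The ARE for $X$ and \eqref{eq:gains} give
\[
\rho_i=(K_i-K)^\tp R(K_i-K)+(A+BK_i)^\tp(X_i-X)+(X_i-X)(A+BK_i),
\]
so $\mathcal L=\Delta$ whenever \eqref{eq:Yalt} vanishes for all $i$. A real
polynomial has finitely many critical values, by the semialgebraic Sard
theorem~\cite{BCR}. This proves the first claim.

The conditions that define $X$, $Y$ and a minimizing solution are first-order
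formulas over the reals, with coefficients in the field generated by the data.
Quantifier elimination and the computation of an algebraic sample
point~\cite{BPR} give the second claim.
\end{proof}

\subsection{Controller order}

The bound $Nn$ is attained for all $N$ and $n$. Take $\dot x=-x+w_0$,
$y_i=x+w_i$ and $z=(u_1-x,\dots,u_N-x)$, with every block in $\R^n$. Assumptions
A1--A5 hold and the cost separates over the players. The optimal $u_i$ is thus
the Kalman estimate
\[
u_i=\frac{\sqrt{1+i}-1}{i\,(s+\sqrt{1+i})}\,(y_1+\dots+y_i).
\]
This controller has $N$ distinct poles, each with a residue of rank $n$.

The bound is not special to the $\Htwo$ norm. The next result was proved
in~\cite{Sch} for triangular plants.

\begin{thm}\label{thm:hinf}
Consider any plant \eqref{eq:plant}, without assuming A1--A4. If some proper
rational triangular stabilizing controller achieves $\|\cT\|_\infty<\gamma$,
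then so does one with at most $Nn$ states.
\end{thm}

\begin{proof}
Take a triangular minimal realization $(A_c,B_c,C_c,D_c)$ with state
$\eta=(\eta_1,\dots,\eta_N)$, and let $(\bar A,\bar B,\bar C,\bar D)$ be the
closed-loop realization. By the bounded real lemma, $\bar A$ is Hurwitz and
$\|\cT\|_\infty<\gamma$ if and only if some $Z>0$ satisfies
\begin{equation}\label{eq:brl}
\bmat{\bar AZ+Z\bar A^\tp&\bar B&Z\bar C^\tp\\
\bar B^\tp&-\gamma I&\bar D^\tp\\ \bar CZ&\bar D&-\gamma I}<0 .
\end{equation}
Regard $(x,\eta)$ as a zero-mean random vector with covariance $Z$. Let
$\hat x_i$ be the orthogonal projection of $x$ onto the span of the entries of
$\eta_1,\dots,\eta_i$, and let $\hat x_0=0$. Let the vector $\xi_i$ list an
orthonormal basis for the span of the entries of $\hat x_i-\hat x_{i-1}$. It has
at most $n$ entries and is orthogonal to $\eta_1,\dots,\eta_{i-1}$.

Then $\xi=(\xi_1,\dots,\xi_N)=T\eta$ for a triangular $T$. The matrix
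$T'=\mathbb E[\eta\xi^\tp]$ is also triangular, and
$TT'=\mathbb E[\xi\xi^\tp]=I$. The vector $\eta-T'\xi$ is orthogonal to $\xi$,
and hence to $\hat x_N$. It is a linear function of $\eta$, so it is orthogonal
to $x-\hat x_N$ as well. Thus it is orthogonal to $(x,\xi)$. With
$\bar T=\diag(I,T)$, $\bar T'=\diag(I,T')$ and $Z'=\bar TZ\bar T^\tp>0$, this
says that $Z\bar T^\tp=\bar T'Z'$.

The triangular controller $(TA_cT',TB_c,C_cT',D_c)$ has at most $Nn$ states and
gives the closed loop $(\bar T\bar A\bar T',\bar T\bar B,\bar C\bar T',\bar D)$.
A congruence by $\diag(\bar T,I,I)$ turns \eqref{eq:brl} into the same
inequality for this closed loop and $Z'$.
\end{proof}

\subsection{Two special cases}

\paragraph{Triangular plant.}
Let $N=2$ and suppose $A,B,C$ are triangular for some partition of $x$. Take any
solution. The first block row of $B\hat K$ and the second block column of
$\hat LC$ vanish, so $\hat A$ is triangular. Suppose its first diagonal block
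had an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Then $\hat A$
would have a left eigenvector $v=(v_1,0)$ for $\lambda$, and \eqref{eq:Y} would
give $v^*(\hat L-L)=0$. Hence $v^*(A+LC)=v^*\hat A=\lambda v^*$, which is
impossible. By duality the second diagonal block is also Hurwitz.

The $(2,2)$ block of the first equation in \eqref{eq:twoare} and the $(1,1)$
block of the second now identify $\hat X_{22}$ and $\hat Y_{11}$ as the
stabilizing solutions of the two subsystem AREs of~\cite{LL}. The $(2,1)$ blocks
are the linear equations of~\cite{LL} for $\Phi=\hat X_{21}$ and
$\Psi=\hat Y_{21}$. We therefore recover the controller
of~\cite[Theorem~6]{LL}.

\paragraph{Stabilization by signaling.}
Let $N=2$, $z=(x,u)$ and
\[
\dot x_1=u_1+w_1,\qquad \dot x_2=u_2+w_2,\qquad y_1=x_2+w_3,\qquad y_2=x_1+w_4 .
\]
Only Player~1 can move $x_1$, and only Player~2 measures it. Assumptions A1--A5
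hold, $X=Y=I$ and $\Jc=4$. Write
\[
P=\bmat{p&a\\ a&r},\qquad \Sigma=\bmat{p'&c\\ c&r'},\qquad d=2+r+r',\qquad
\text{so that}\quad \hat A=\bmat{0&-c\\ -a&-d}.
\]
The equations in \eqref{eq:X}--\eqref{eq:Y} become
\begin{equation}\label{eq:ex}
a^2=c^2=1,\qquad r^2-2dr=r'^2-2dr'=2ac,\qquad cp+ad=ap'+cd=0 .
\end{equation}
Since $p\ge0$ and $d>0$, we get $c=-a$ and $p=p'=d$. If $r\ne r'$, then
$r+r'=2d$, which contradicts $r+r'=d-2$. So $r=r'$ and $3r^2+4r-2=0$, giving
$r=(\sqrt{10}-2)/3$. Then $\det P=\det\Sigma=r^2/2>0$. There are thus exactly
two solutions, with $a=\pm1$, and both have $\Delta=4+2r+r^3$. By
Theorem~\ref{thm:main}, the optimal cost over LTI controllers of all finite
orders is $(112+40\sqrt{10})/27\approx8.83$. With $\beta=2+r$, the optimal
controllers are exactly
\[
\cK_\pm=\bmat{\dfrac{\pm1}{s+\beta}&0\\[3mm]
\dfrac{(r^2-2)s-2\beta}{(s+\beta)^2}&\dfrac{\mp1}{s+\beta}} .
\]
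They differ in the sign with which Player~2 encodes $x_1$ into $x_2$. Their
average has $u_1=0$ and does not stabilize the plant.

The Jacobian of \eqref{eq:ex} in $(a,c,r,r',p,p')$ is block-triangular, with
diagonal blocks $2a$, $2c$,
$-2\left[\begin{smallmatrix}d&r\\ r&d\end{smallmatrix}\right]$, $c$, $a$. It is
nonsingular, so both solutions persist for nearby plants and continue to give
distinct controllers. By Theorem~\ref{thm:main}(v), at least one of the two is
suboptimal for almost every nearby plant. The minimization in part~(iv) can
therefore not be omitted.

\section{Proofs}\label{sec:proofs}

We begin by attaching matrices $X_i,Y_i$ to an arbitrary admissible controller.
Their size does not depend on the controller order, and this yields existence by
compactness. We then show that they form a solution when the controller is
stationary.

\subsection{Riccati equations attached to a closed loop}\label{ssec:closed}

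Fix an admissible $\cK$ and a triangular minimal realization with state
$\eta=(\eta_1,\dots,\eta_N)$. Let $q=(x,\eta)$ and
\[
\Pi_x=\bmat{I&0},\quad \Pi_u=\bmat{0&C_c},\quad \Pi_y=\bmat{0&B_c^\tp},
\]
\[
\bar B_w=\Pi_x^\tp B_w+\Pi_y^\tp D_w,\qquad \bar C_z=C_z\Pi_x+D_z\Pi_u .
\]
Then $\cT=\bar C_z(sI-\bar A)^{-1}\bar B_w$ and $\Pi_x\bar A=A\Pi_x+B\Pi_u$. The
Gramians $\bar X,\bar Y$ are defined by
\begin{equation}\label{eq:gramians}
\bar A^\tp\bar X+\bar X\bar A+\bar C_z^\tp\bar C_z=0,\qquad
\bar A\bar Y+\bar Y\bar A^\tp+\bar B_w\bar B_w^\tp=0 .
\end{equation}
For $1\le i\le N$, add an input $\delta$ to
$(u_i,\dots,u_N,\dot\eta_i,\dots,\dot\eta_N)$, and let
$\sigma=(y_1,\dots,y_i,\eta_1,\dots,\eta_i)$. With $\bar B_i,\bar C_i$ as
in~\eqref{eq:ports},
\begin{equation}\label{eq:probe}
\dot q=\bar Aq+\bar B_ww+\bar B_i\delta,\qquad
z=\bar C_zq+\bar D_{z,i}\delta,\qquad \sigma=\bar C_iq+\bar D_{w,i}w,
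\end{equation}
where $\bar D_{z,i}=\bmat{D_zF_i&0}$ and
$\bar D_{w,i}=\bmat{D_w^\tp E_i&0}^\tp$. Setting $w=0$, define the symmetric
matrix $\bar X_i$ by
\begin{equation}\label{eq:value}
q(0)^\tp\bar X_i\,q(0)=\inf_{\delta\in L_2}\int_0^\infty|z|^2\,dt .
\end{equation}
Define $\bar Y_i$ in the same way from the transposed system
$(\bar A^\tp,\bar C_i^\tp,\bar B_w^\tp,\bar D_{w,i}^\tp)$, and set
$\bar Y_0=\bar Y$. The duality of Section~\ref{ssec:dual} exchanges $\bar X_i$
with $\bar Y_{N+1-i}$, and $\Pi_u$ with $\Pi_y$.

\begin{lem}\label{lem:chain}
These matrices are well defined and have the following properties.
\begin{enumerate}[(a)]
\item $\diag(X,0)=\bar X_1\le\dots\le\bar X_N\le\bar X$ and
$\bar Y\ge\bar Y_1\ge\dots\ge\bar Y_N=\diag(Y,0)$.
\item The rows and columns of $\bar X_i$ indexed by $\eta_i,\dots,\eta_N$ are
zero. So are those of $\bar Y_i$ indexed by $\eta_1,\dots,\eta_i$.
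\item With $H_i=-R_i^+(B^\tp\Pi_x\bar X_i+D_z^\tp\bar C_z)$ and
$G_i=-(\bar Y_i\Pi_x^\tp C^\tp+\bar B_wD_w^\tp)V_i^+$,
\[
\bar A^\tp\bar X_i+\bar X_i\bar A+\bar C_z^\tp\bar C_z=H_i^\tp RH_i,\qquad
\bar A\bar Y_i+\bar Y_i\bar A^\tp+\bar B_w\bar B_w^\tp=G_iVG_i^\tp .
\]
The second equation also holds for $i=0$, where $G_0=0$.
\end{enumerate}
\end{lem}

\begin{proof}
By duality it suffices to treat $\bar X_i$. Let
$q'=(x,\eta_1,\dots,\eta_{i-1})$, and let $v=(u_i,\dots,u_N)$, including the
contribution of $\delta$. Because the controller is triangular, $q'$ and $z$ are
the state and output of a linear system with input $v$. Its feedthrough matrix
$D_zF_i$ is injective.

Every $\delta\in L_2$ gives a square-integrable trajectory $(q',v)$ of this
reduced system, since $\bar A$ is Hurwitz. In particular every initial state has
such a trajectory, so the reduced system is stabilizable. Conversely, every
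square-integrable trajectory $(q',v)$ arises from some $\delta\in L_2$: prescribe
$\eta_j(t)=e^{-t}\eta_j(0)$ for $j\ge i$ and solve for $\delta$.
Lemma~\ref{lem:lq} now shows that \eqref{eq:value} is a quadratic form in
$q'(0)$ whose matrix solves the ARE of the reduced system. This proves~(b).

That ARE says that the quadratic function
$v\mapsto2q^\tp\bar X_i\dot q+|z|^2$ has minimum zero for every $q$. Half its
gradient is $F_i^\tp(B^\tp\Pi_x\bar X_iq+D_z^\tp z)$, and half its Hessian is
$F_i^\tp RF_i$. Hence
\[
2q^\tp\bar X_i\dot q+|z|^2
=(B^\tp\Pi_x\bar X_iq+D_z^\tp z)^\tp R_i^+(B^\tp\Pi_x\bar X_iq+D_z^\tp z).
\]
Setting $\delta=0$ and using $R_i^+RR_i^+=R_i^+$ gives~(c).

The inequalities in (a) hold because decreasing $i$ enlarges the set of inputs,
and $\delta=0$ gives the value $q(0)^\tp\bar Xq(0)$. For $i=1$ the reduced
system is the plant, so $\bar X_1=\diag(X,0)$ by A2 and Lemma~\ref{lem:lq}.
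\end{proof}

Now set
\begin{equation}\label{eq:attach}
X_i=\Pi_x\bar X_i\Pi_x^\tp\quad(1\le i\le N),\qquad
Y_i=\Pi_x\bar Y_i\Pi_x^\tp\quad(0\le i\le N),
\end{equation}
and define $K_i,L_i,P_i,\Sigma_i$ by \eqref{eq:gains}--\eqref{eq:incr}. Then
$X_1=X$, $Y_N=Y$, $L_0=0$ and $\Pi_xG_i=L_i$. For $0\le i\le N-1$ put
$\bar Z_i=\bar Y_i-\bar Y_{i+1}\ge0$ and
\[
\Omega_i=\bmat{\Pi_x\\ \Pi_u}\bar Z_i\bmat{\Pi_x\\ \Pi_u}^\tp
=\bmat{\Sigma_i&M_i^\tp\\ M_i&\star},\qquad
\Gamma_i=\bmat{-K&I}\Omega_i\bmat{-K&I}^\tp ,
\]
where $\star$ is a block that needs no name.

\begin{lem}\label{lem:moments}
The rows of $\Omega_i$ indexed by $u_1,\dots,u_i$ are zero, and
\begin{gather}
A\Sigma_i+\Sigma_iA^\tp+BM_i+M_i^\tp B^\tp
+L_{i+1}VL_{i+1}^\tp-L_iVL_i^\tp=0,\label{eq:balance}\\
J(\cK)=\Jc+\sum_{i=0}^{N-1}\tr(R\Gamma_i).\label{eq:costsplit}
\end{gather}
\end{lem}

\begin{proof}
The rows of $\bar Z_i$ indexed by $\eta_1,\dots,\eta_i$ are zero and $C_c$ is
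triangular, which gives the first claim. Lemma~\ref{lem:chain}(c) gives
$\bar A\bar Z_i+\bar Z_i\bar A^\tp+G_{i+1}VG_{i+1}^\tp-G_iVG_i^\tp=0$, whose
$(x,x)$ block is \eqref{eq:balance}. Since $\bar Y=\diag(Y,0)+\sum_i\bar Z_i$,
\[
J(\cK)=\tr(\bar C_z\bar Y\bar C_z^\tp)
=\tr(QY)+\sum_{i=0}^{N-1}\tr\left(\bmat{Q&S\\ S^\tp&R}\Omega_i\right).
\]
The ARE for $X$ can be written as
\[
\bmat{Q&S\\ S^\tp&R}=\bmat{-K&I}^\tp R\bmat{-K&I}
-\bmat{A^\tp X+XA&XB\\ B^\tp X&0}.
\]
By \eqref{eq:balance}, term $i$ of the sum therefore equals
$\tr(R\Gamma_i)+\tr\bigl(X(L_{i+1}VL_{i+1}^\tp-L_iVL_i^\tp)\bigr)$. The second
parts telescope to $\tr(XLVL^\tp)$.
\end{proof}

\subsection{Existence of an optimal controller}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (ii)]
We prove the statement for every candidate. By induction, $\zeta_i$ and
$\hat u_i$ in \eqref{eq:ctrl} depend only on $y_1,\dots,y_i$. Block row $i$ of
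$K_j$ is zero for $j>i$, so $u_i$ is block $i$ of $\hat u_i$. Hence the
controller is triangular, and it is strictly proper by construction.

Centralized $\Htwo$ theory~\cite[Chapters~12 and~14]{ZDG} states that for every
$\cQ\in\RHtwo$, the transfer function from $y$ to $u$ defined by
\eqref{eq:youla} stabilizes the plant and has cost $\Jc+\|D_z\cQ D_w\|_2^2$.
Lemma~\ref{lem:gram} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (i)]
By A5 and Lemma~\ref{lem:stab}, the infimum $J^\star$ in \eqref{eq:problem} is
finite. Take a minimizing sequence of controllers, whose orders may be
unbounded, and form the matrices $\Omega_i$ for each of them. We first show that
these matrices stay bounded.

Let $\Sigma_s,M_s,\Gamma_s$ be the sums of $\Sigma_i,M_i,\Gamma_i$ over
$0\le i\le N-1$. By \eqref{eq:costsplit} and $R>0$, the matrix $\Gamma_s$ is
bounded. Put $\Xi=M_s-K\Sigma_s$. Then
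\begin{equation}\label{eq:cong}
\bmat{\Sigma_s&\Xi^\tp\\ \Xi&\Gamma_s}
=\bmat{I&0\\ -K&I}\Bigl(\sum_i\Omega_i\Bigr)\bmat{I&0\\ -K&I}^\tp\ge0,
\end{equation}
so $\|\Xi\|^2\le\|\Sigma_s\|\,\|\Gamma_s\|$. Summing \eqref{eq:balance} gives
\[
(A+BK)\Sigma_s+\Sigma_s(A+BK)^\tp+B\Xi+\Xi^\tp B^\tp+LVL^\tp=0 .
\]
Since $A+BK$ is a fixed Hurwitz matrix,
$\|\Sigma_s\|\le\kappa(1+\|\Sigma_s\|^{1/2})$ for a constant $\kappa$ that is
the same along the sequence. So $\Sigma_s$ is bounded. By \eqref{eq:cong} and
$\Omega_i\ge0$, each $\Omega_i$ is bounded.

Pass to a subsequence along which all $\Omega_i$ converge, and use the same
symbols for the limits. Each $L_i$ depends continuously on the $\Omega_j$,
through $Y_i=Y+\Sigma_i+\dots+\Sigma_{N-1}$. The limits are therefore positive
semidefinite, have the zero rows stated in Lemma~\ref{lem:moments}, satisfy
\eqref{eq:balance}, and satisfy $\Jc+\sum_i\tr(R\Gamma_i)=J^\star$.

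For $1\le i\le N-1$, define a new gain $K_{i+1}=M_i\Sigma_i^\dagger$, where
$\dagger$ is the pseudoinverse. Its first $i$ block rows are zero. Because
$\Omega_i\ge0$,
\[
M_i=K_{i+1}\Sigma_i,\qquad
\Omega_i\ge\bmat{I\\ K_{i+1}}\Sigma_i\bmat{I\\ K_{i+1}}^\tp .
\]
By the equality, \eqref{eq:balance} says that \eqref{eq:Yalt} vanishes, so we
have a candidate. By the inequality, its value $\Delta$ is at most
$J^\star-\Jc$. By the preceding proof, its controller is admissible and costs at
most $J^\star$.
\end{proof}

\subsection{Formulae for stationary controllers}

Let $\cW_i=\ran(\bar Y-\bar Y_i)$. By Lemma~\ref{lem:chain}(a), these subspaces
increase with $i$. By \eqref{eq:gramians} and Lemma~\ref{lem:chain}(c),
\begin{equation}\label{eq:diffgram}
\bar X-\bar X_i=\int_0^\infty e^{\bar A^\tp t}H_i^\tp RH_ie^{\bar At}\,dt,\qquad
\bar Y-\bar Y_i=\int_0^\infty e^{\bar At}G_iVG_i^\tp e^{\bar A^\tp t}\,dt .
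\end{equation}
In particular, $\cW_i$ is the controllable subspace of $(\bar A,G_i)$. The next
lemma is the key step.

\begin{lem}\label{lem:orth}
Suppose $\cK$ is stationary and $1\le i\le N$. Then
\begin{equation}\label{eq:orth}
(\bar X-\bar X_i)(\bar Y-\bar Y_i)=0 .
\end{equation}
Moreover, if $q\in\cW_i$ and its blocks $\eta_1,\dots,\eta_{i-1}$ are zero, then
\begin{equation}\label{eq:key}
\Pi_x\bar Xq=X_i\Pi_xq,\qquad \Pi_uq=K_i\Pi_xq .
\end{equation}
\end{lem}

\begin{proof}
Fix $a>0$ and a real matrix $\Theta$, and close \eqref{eq:probe} with
$\dot\theta=-a\theta+\sigma$ and $\delta=t\Theta\theta$. If $\theta$ is appended
to $\eta_i$, this is a family of triangular realizations as in
Definition~\ref{def:stat}. Let $\cT_1$ be the map from $\delta$ to $z$ in
\eqref{eq:probe}, and $\cT_2$ the map from $w$ to $\sigma$. The perturbed closed
loop is $\cT+t\,\cT_1\Theta\cT_2/(s+a)+O(t^2)$ in the $\Htwo$ norm. Stationarity
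gives
\begin{equation}\label{eq:first}
\bigl\langle\Theta/(s+a),\;\cT_1^*\cT\cT_2^*\bigr\rangle=0 .
\end{equation}
Put $g=\bar B_i^\tp\bar X+\bar D_{z,i}^\tp\bar C_z$ and
$h=\bar Y\bar C_i^\tp+\bar B_w\bar D_{w,i}^\tp$. From \eqref{eq:gramians},
\begin{align*}
\cT_1^*\bar C_z(sI-\bar A)^{-1}
&=g(sI-\bar A)^{-1}+\bar B_i^\tp(-sI-\bar A^\tp)^{-1}\bar X,\\
(sI-\bar A)^{-1}\bar B_w\cT_2^*
&=(sI-\bar A)^{-1}h+\bar Y(-sI-\bar A^\tp)^{-1}\bar C_i^\tp .
\end{align*}
The last term in each line lies in $\Htwo^\perp$, and multiplication by
$\cT_2^*$ preserves $\Htwo^\perp$. So the $\Htwo$ part of $\cT_1^*\cT\cT_2^*$ is
$g(sI-\bar A)^{-1}h$, and \eqref{eq:first} reads
$\tr\bigl(\Theta^\tp g(aI-\bar A)^{-1}h\bigr)=0$. Since $a$ and $\Theta$ are
arbitrary, $ge^{\bar At}h=0$ for all $t$. In other words, the controllable
subspace $\mathcal R$ of $(\bar A,h)$ lies in the unobservable subspace
$\mathcal N$ of $(g,\bar A)$.

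In \eqref{eq:value}, $z$ is the sum of the free response
$\bar C_ze^{\bar At}q(0)$ and the forced response to $\delta$. Their inner
product is $\int_0^\infty\delta(t)^\tp ge^{\bar At}q(0)\,dt$, which is zero if
$q(0)\in\mathcal N$. For such $q(0)$ the infimum is attained at $\delta=0$, so
$q(0)^\tp(\bar X-\bar X_i)q(0)=0$. Since $\bar X-\bar X_i\ge0$, this matrix
vanishes on $\mathcal N$. The same argument for the transposed system shows that
$\bar Y-\bar Y_i$ vanishes on $\mathcal R^\perp$. Thus
$\cW_i\subseteq\mathcal R\subseteq\mathcal N$, which proves~\eqref{eq:orth}.

Now let $q$ be as in the statement, and write $x=\Pi_xq$ and $u=\Pi_uq$. By
\eqref{eq:orth} and Lemma~\ref{lem:chain}(b),
$\bar Xq=\bar X_iq=\bar X_i\Pi_x^\tp x$. This gives the first identity in
\eqref{eq:key}. Also $H_iq=0$, by \eqref{eq:orth} and \eqref{eq:diffgram}. The
blocks $u_1,\dots,u_{i-1}$ are zero, so $R_i^+Ru=u$. Therefore
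\[
0=H_iq=-R_i^+(B^\tp X_ix+S^\tp x+Ru)=K_ix-u .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (iii)]
We show that \eqref{eq:attach} is the required solution. Let $0\le i\le N-1$.
The columns of $\bar Z_i=(\bar Y-\bar Y_{i+1})-(\bar Y-\bar Y_i)$ lie in
$\cW_{i+1}$, and their blocks $\eta_1,\dots,\eta_i$ are zero. By \eqref{eq:key},
\begin{equation}\label{eq:Zid}
\Pi_x\bar X\bar Z_i=X_{i+1}\Pi_x\bar Z_i,\qquad
\Pi_u\bar Z_i=K_{i+1}\Pi_x\bar Z_i .
\end{equation}
Hence $M_i=K_{i+1}\Sigma_i$ and $\Gamma_i=(K_{i+1}-K)\Sigma_i(K_{i+1}-K)^\tp$,
and in particular $\Gamma_0=0$. Now \eqref{eq:balance} and \eqref{eq:Yalt} give
\eqref{eq:Y}, and \eqref{eq:costsplit} gives $J(\cK)=\Jc+\Delta$. The same
argument for the dual problem gives \eqref{eq:X} for the same matrices
\eqref{eq:attach}.

It remains to identify $\cK$ with the transfer function $\cK'$ of
\eqref{eq:ctrl}. We treat signals as rational transfer matrices from $w$, so
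$q=(sI-\bar A)^{-1}\bar B_w$ and $y=C\Pi_xq+D_w$. For $0\le i\le N$, let
$\hat q_i$ be the unique rational matrix satisfying
\begin{equation}\label{eq:qhat}
(sI-\bar A)\hat q_i=-G_i(y-C\Pi_x\hat q_i).
\end{equation}
Then $\hat q_0=0$. Since $\cW_i$ is the controllable subspace of $(\bar A,G_i)$,
the columns of $\hat q_i(s)$ lie in $\cW_i$ for all but finitely many real $s$.

The rows of $G_i$ indexed by $\eta_1,\dots,\eta_i$ are
$-E_i^\tp B_cVV_i^+=-E_i^\tp B_c$, by Lemma~\ref{lem:chain}(b) and the
triangularity of $B_c$. Let $\hat\eta$ be the corresponding rows of $\hat q_i$.
Those rows of \eqref{eq:qhat} reduce to
\[
(sI-E_i^\tp A_cE_i)\hat\eta=E_i^\tp B_cy ,
\]
which is also the equation for $(\eta_1,\dots,\eta_i)$. So $\hat q_i$ and $q$
agree in those rows, and \eqref{eq:key} applies to $\hat q_i-\hat q_{i-1}$.

Put $\zeta_i=\Pi_x\hat q_i$ and $\hat u_i=\Pi_u\hat q_i$. Multiplying
\eqref{eq:qhat} by $\Pi_x$ gives the first equation in \eqref{eq:ctrl}, and
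\eqref{eq:key} gives the second. Thus $\hat u_N=\cK'y$. On the other hand,
$\hat q_N$ and $q$ agree in all of $\eta$, so $\hat u_N=\Pi_uq=\cK y$. Since
$y(\infty)=D_w$ has full row rank, $\cK=\cK'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (iv)]
By (ii), every solution has $\Jc+\Delta\ge J^\star$, and its controller is
optimal if equality holds. By (i) an optimal controller exists, and by (iii)
every optimal controller comes from a solution for which equality holds.
\end{proof}

\subsection{Generic uniqueness for two players}

We show that all optimal controllers have the same sensitivity to the plant data
at almost every parameter value, and that this sensitivity determines the
controller.

\begin{lem}\label{lem:determine}
Let $N=2$ and fix the plant. The transfer function of the controller given by a
solution depends only on the three matrices $\Sigma P$, $\hat K\Sigma P$ and
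$\Sigma P\hat L$.
\end{lem}

\begin{proof}
By \eqref{eq:youla}--\eqref{eq:Qreal}, the controller is determined by
$\cQ=c(sI-\hat A)^{-1}b$, where $c=\hat K-K$ and $b=\hat L-L$. If $Pv=0$, then
\eqref{eq:X} gives first $cv=0$ and then $P\hat Av=0$. So $\ker P$ is
$\hat A$-invariant and lies in $\ker c$. Likewise $\ran\Sigma$ is
$\hat A$-invariant and contains $\ran b$. Let
$\mathcal Z=\ran\Sigma\cap\ker P$.

Put $T=\Sigma P$. Since $\Sigma,P\ge0$, the equation $\Sigma P\Sigma v=0$
implies $P\Sigma v=0$, and $P\Sigma Pv=0$ implies $\Sigma Pv=0$. Hence
$\ran\Sigma\cap\ker T=\mathcal Z$ and $\ker T^2=\ker T$. The second fact lets us
define the projection $\tau$ onto $\ran T$ along $\ker T$. By the first,
$v-\tau v\in\mathcal Z$ for every $v\in\ran\Sigma$. So $\tau$ induces the
identity on the quotient $\ran\Sigma/\mathcal Z$. The maps $b,\hat A,c$ all pass
to this quotient, and therefore
\[
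c\hat A^kb=(c\tau)(\tau\hat A\tau)^k(\tau b)\qquad\text{for all }k\ge0 .
\]
The matrix $T$ determines $\tau$. Since $\tau$ and $T$ have the same range and
kernel, $\hat KT$ then determines $\hat K\tau$, and $T\hat L$ determines
$\tau\hat L$. These in turn determine $c\tau$, $\tau b$ and
$\tau\hat A\tau=\tau A\tau+\tau B(\hat K\tau)+(\tau\hat L)C\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (v)]
Let $\mathcal D$ be the set of parameter values $\pi$ in the statement. Positive
definite weights imply A1--A4. The set $\mathcal D$ is open by
Lemma~\ref{lem:stab}, because an admissible controller remains admissible for
nearby plants. By Part~(iv) and the Tarski--Seidenberg theorem, $J^\star(\pi)$
is a semialgebraic function on $\mathcal D$. It is therefore differentiable
outside a null set~\cite{BCR}.

Let $\pi_0$ be a point of differentiability, and let $\cK$ be optimal at
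$\pi_0$. The function $J(\cK;\pi)-J^\star(\pi)$ is nonnegative near $\pi_0$ and
zero at $\pi_0$. So the gradient of $J(\cK;\cdot)$ at $\pi_0$ equals that of
$J^\star$, whichever optimal $\cK$ was chosen. With the controller fixed,
\eqref{eq:gramians} gives
\[
dJ=\tr\bigl(\bar Y\,d(\bar C_z^\tp\bar C_z)\bigr)
+\tr\bigl(\bar X\,d(\bar B_w\bar B_w^\tp)\bigr)+2\tr(\bar Y\bar X\,d\bar A),
\]
where $d\bar A=\Pi_x^\tp\,dA\,\Pi_x+\Pi_x^\tp\,dB\,\Pi_u+\Pi_y^\tp\,dC\,\Pi_x$.
Varying $Q,S,W,U,A,B,C$ in turn shows that all optimal controllers share the
matrices
\begin{equation}\label{eq:shared}
\begin{gathered}
\Pi_x\bar Y\Pi_x^\tp,\quad \Pi_x\bar Y\Pi_u^\tp,\quad
\Pi_x\bar X\Pi_x^\tp,\quad \Pi_x\bar X\Pi_y^\tp,\\
\Pi_x\bar X\bar Y\Pi_x^\tp,\quad \Pi_x\bar X\bar Y\Pi_u^\tp,\quad
\Pi_x\bar Y\bar X\Pi_y^\tp .
\end{gathered}
\end{equation}

Take the solution \eqref{eq:attach} attached to $\cK$. We have
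$\bar Y=\bar Z_0+\bar Z_1+\Pi_x^\tp Y\Pi_x$, so the first identity in
\eqref{eq:Zid} gives
\[
\Pi_x\bar X\bar Y=X\Pi_x\bar Y+P\Pi_x\bar Z_1+(\Pi_x\bar X\Pi_x^\tp-X)Y\Pi_x .
\]
Multiply on the right by $\Pi_x^\tp$ and by $\Pi_u^\tp$, using
$\Pi_x\Pi_u^\tp=0$ and the second identity in \eqref{eq:Zid}. This gives the
first two equations below, and the third is the dual of the second:
\begin{align*}
P\Sigma&=\Pi_x\bar X\bar Y\Pi_x^\tp-X\Pi_x\bar Y\Pi_x^\tp
-(\Pi_x\bar X\Pi_x^\tp-X)Y,\\
P\Sigma\hat K^\tp&=\Pi_x\bar X\bar Y\Pi_u^\tp-X\Pi_x\bar Y\Pi_u^\tp,\\
\Sigma P\hat L&=\Pi_x\bar Y\bar X\Pi_y^\tp-Y\Pi_x\bar X\Pi_y^\tp .
\end{align*}
The right sides involve only $X$, $Y$ and the matrices \eqref{eq:shared}. By
Lemma~\ref{lem:determine}, all optimal controllers at $\pi_0$ coincide.
\end{proof}

\section{Summary}\label{sec:summary}

We studied $\Htwo$ output feedback with nested information and no sparsity
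assumption on the plant. Under the standard regularity conditions, whenever the
problem is feasible, the cost attains its minimum over finite-dimensional LTI
controllers. Every minimizer, and indeed every stationary controller, is the
cascade of $N$ observers found in~\cite{LL,TP} for triangular plants, and the
resulting order bound $Nn$ is sharp. The architecture therefore comes from the
nested information pattern. A triangular plant adds convexity, uniqueness for
every plant, and a reduction of the coupled equations to standard AREs and
linear equations.

Two questions remain open here. We have proved generic uniqueness only for two
players. We have also not determined the computational complexity of finding the
least-cost solution of \eqref{eq:X}--\eqref{eq:Y} for a general plant.

\begin{thebibliography}{99}\small

\bibitem{AC} B.~D.~O. Anderson and D.~J. Clements. Algebraic characterization of
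fixed modes in decentralized control. \emph{Automatica}, 17(5):703--712, 1981.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real
Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{HC} Y.-C. Ho and K.-C. Chu. Team decision theory and information
structures in optimal control problems, Part~I. \emph{IEEE Trans. Automat.
Control}, 17(1):15--22, 1972.

\bibitem{HB} D.~C. Hyland and D.~S. Bernstein. The optimal projection equations
for fixed-order dynamic compensation. \emph{IEEE Trans. Automat. Control},
29(11):1034--1037, 1984.

\bibitem{LL} L.~Lessard and S.~Lall. Optimal control of two-player systems with
output feedback. \emph{IEEE Trans. Automat. Control}, 60(8):2129--2144, 2015.
arXiv:1303.3644.

\bibitem{LN} L.~Lessard and A.~Nayyar. Structural results and explicit solution
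for two-player LQG systems on a finite time horizon. arXiv:1303.3256, 2013.

\bibitem{LQZX} X.~Liang, Q.~Qi, H.~Zhang, and L.~Xie. Optimal decentralized
control with asymmetric partial information sharing. arXiv:1911.02395, 2019.

\bibitem{MN} A.~Mahajan and A.~Nayyar. Sufficient statistics for linear control
strategies in decentralized systems with partial history sharing.
arXiv:1403.2739, 2014.

\bibitem{NL} A.~Nayyar and L.~Lessard. Optimal control for LQG systems on
graphs, Part~I: Structural results. arXiv:1408.2551, 2014.

\bibitem{RL} M.~Rotkowitz and S.~Lall. A characterization of convex problems in
decentralized control. \emph{IEEE Trans. Automat. Control}, 51(2):274--286,
2006.

\bibitem{Sch} C.~W. Scherer. Structured $H_\infty$-optimal control for nested
interconnections: A state-space solution. \emph{Systems \& Control Letters},
62(12):1105--1113, 2013. arXiv:1305.1746.

\bibitem{SP} P.~Shah and P.~A. Parrilo. $\Htwo$-optimal decentralized control
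over posets: A state-space solution for state-feedback. arXiv:1111.1498, 2011.

\bibitem{TP} T.~Tanaka and P.~A. Parrilo. Optimal output feedback architecture
for triangular LQG problems. In \emph{American Control Conference}, 2014.
arXiv:1403.4330.

\bibitem{WD} S.-H. Wang and E.~J. Davison. On the stabilization of decentralized
control systems. \emph{IEEE Trans. Automat. Control}, 18(5):473--478, 1973.

\bibitem{WR} P.~Whittle and J.~Rudge. The optimal linear solution of a symmetric
team control problem. \emph{J. Appl. Probab.}, 11(2):377--381, 1974.

\bibitem{Wit} H.~S. Witsenhausen. A counterexample in stochastic optimum
control. \emph{SIAM J. Control}, 6(1):131--147, 1968.

\bibitem{ZSFL} Y.~Zheng, Y.~Sun, M.~Fazel, and N.~Li. Escaping high-order
saddles in policy optimization for linear quadratic Gaussian (LQG) control.
arXiv:2204.00912, 2022.

\bibitem{ZT} Y.~Zheng and Y.~Tang. No spurious local minima in full-order linear
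quadratic Gaussian control. arXiv:2609.32875, 2026.

\bibitem{ZDG} K.~Zhou, J.~C. Doyle, and K.~Glover. \emph{Robust and Optimal
Control}. Prentice Hall, 1996.

\end{thebibliography}

\end{document}
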